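# The Limits of Extrapolation in Federated Learning with Non-convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the theory of the extrapolated proximal method FedExProx (Li, Acharya and Richtárik, 2024) extends beyond convex clients. Suppose that the client losses have curvature between $-\rho$ and $L$, share a minimizer, and have a $\mu$-strongly convex average, and that proximal steps of size $\gamma<1/\rho$ are computed exactly. There is an exact threshold at

$$\gamma_\star=\frac{1}{L\big(\sqrt{1+\rho/\mu}-1\big)}.$$

For $\gamma<\gamma_\star$, FedExProx with suitably scaled extrapolation keeps its convex round complexity up to a factor $(1-\gamma/\gamma_\star)^{-2}$, also under partial participation. For $\gamma_\star<\gamma<1/\rho$, it can converge to a wrong point in dimension one. In this range we also prove a worst-case lower bound of $e^{\Omega(d)}$ rounds in dimension $d$. It applies to every randomized server that observes only the three averages over all clients used by FedExProx and its adaptive variants. When $\gamma<\gamma_\star<1/\rho$, we find the exact worst-case Polyak–Łojasiewicz constant of the averaged Moreau envelope.

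## 1 Introduction

In federated learning, $n$ clients train a common model by exchanging messages with a server, while their data stay local (McMahan et al., 2017). The training problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where $f_i$ is the loss of client $i$. In FedProx (Li et al., 2020), each client takes a proximal step from the current model and the server averages the results. Li, Acharya and Richtárik (2024) let the server move past this average. Their method, FedExProx, is

$$x_{k+1}=x_k+\alpha_k\Big(\frac1\tau\sum_{i\in S_k}\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big),\tag{1}$$

where $S_k$ is a uniformly random set of $\tau$ clients, drawn afresh in each round. For smooth convex clients with a common minimizer, they prove convergence for every $\gamma>0$. The rate is linear if $f$ is strongly convex.

The common minimizer is motivated by overparameterized deep learning, where client losses are not convex. For weakly convex clients, Appendix F.4 of that paper proves only approximate stationarity for a surrogate, the averaged Moreau envelope $M^\gamma$. To return to $f$, it assumes that every stationary point of $M^\gamma$ is stationary for each client's envelope. The extension beyond convexity is listed as future work.

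We remove convexity of the clients and keep the common minimizer and the strong convexity of $f$. The problem is then still easy, since gradient descent solves it in $\mathcal O(\frac L\mu\log\frac1\varepsilon)$ rounds. The surrogate also still has the correct global minimizer. Nevertheless, averaged proximal steps can hide this minimizer from the server, and we find exactly the step sizes at which this begins.

### 1.1 Contributions

The assumptions and notation are given in Section 2. Throughout, $\gamma\rho<1$, $\kappa=L/\mu$ and $\zeta=1-\gamma/\gamma_\star$.

- **Below the threshold, the convex theory survives.** For $\gamma<\gamma_\star$, the three extrapolation rules of FedExProx converge linearly after multiplication by $\zeta$ (Corollary 1). The constant rule allows partial participation. With full participation it needs no rescaling, and the Polyak–Łojasiewicz (PŁ) inequality for $f$ can replace strong convexity.

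- **The loss of conditioning is determined exactly.** For $\gamma<\gamma_\star$, the condition number of $M^\gamma$ (smoothness over PŁ constant) is at most $1+(\kappa-1)/\zeta^2$. If $\gamma_\star<1/\rho$, this cannot be improved (Theorems 1 and 2).

- **Above the threshold, no extrapolation rule is efficient in the worst case.** For $\gamma>\gamma_\star$, the surrogate can have a spurious strict local minimizer (Theorem 2). Any server that sees only the averages of the proximal points, squared update norms and envelope values needs exponentially many rounds in $d$ (Theorem 3).

- **The meaning of interpolation matters.** If the clients share only a stationary point, the exact threshold for constant extrapolation with full participation drops to $\mu/(\rho L)$ (Theorem 4).

**Table 1.** Guarantees for $L$-smooth clients with a common minimizer. Here $C=L_{\gamma,\tau}(1+\gamma L)$.

| Result | Clients | Average $f$ | Step size | Conclusion |
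|---|---|---|---|---|
| Li, Acharya and Richtárik (2024) | convex | strongly convex | any | $\mathcal O(\frac C\mu\log\frac1\varepsilon)$ rounds |
| Anyszka et al. (2024) | convex | PŁ | any | $M^\gamma$ is $\frac{\mu}{4(1+\gamma L)}$-PŁ |
| Corollary 1 | weakly convex | strongly convex | $\gamma<\gamma_\star$ | $\mathcal O(\frac{C}{\zeta^2\mu}\log\frac1\varepsilon)$ rounds |
| Theorem 1 | weakly convex | PŁ | $\gamma<\gamma_\star$ | $M^\gamma$ is $\frac{\zeta^2\mu}{1+\gamma L}$-PŁ |
| Theorem 3 | weakly convex | strongly convex | $\gamma>\gamma_\star$ | $e^{\Omega(d)}$ rounds needed from averages |

### 1.2 Related work

**Extrapolation.** Server extrapolation comes from parallel projection methods (Pierra, 1984) and was combined with local gradient steps by Jhunjhunwala et al. (2023). Anyszka et al. (2024) sharpen the analysis of FedExProx on quadratics and under the PŁ inequality. Their Lemma A.11, shown in Table 1, is the closest predecessor of Theorem 1. Li and Richtárik (2024) treat inexact proximal steps. These two analyses assume convex clients.

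**FedProx without convexity.** Li et al. (2020) allow weakly convex clients under the condition $\frac1n\sum_i\|\nabla f_i\|^2\le B^2\|\nabla f\|^2$. Their descent guarantee requires $\gamma=\mathcal O(1/(LB^2))$. Our assumptions give $B^2=\kappa$, so this becomes $\gamma=\mathcal O(\mu/L^2)$. Yuan and Li (2022) remove the dissimilarity condition by shrinking the step size with the number of rounds. These are sufficient conditions, and we know of no earlier exact threshold.

**Incorrect fixed points.** Pathak and Wainwright (2020) show that FedProx can have the wrong fixed point on convex problems. Wang (2026) gives a sharp trade-off between this bias and conditioning. That bias is caused by client gradients that disagree at the optimum. In our examples all client gradients vanish there.

**Structured non-convexity.** Convex sums of non-convex functions were studied for variance-reduced methods by Shalev-Shwartz (2016) and Allen-Zhu and Yuan (2016). Inequality (3) below is strong quasar-convexity in the sense of Hinder et al. (2020). Deriving rates from it, or from the PŁ inequality, is standard (Karimi et al., 2016; Gower et al., 2021). Our contribution is to establish these properties for $M^\gamma$.

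**Proof techniques.** Lemma 3 combines inequalities for smooth convex functions in the manner of performance estimation (Taylor et al., 2017). Hiding a minimizer in a random spherical cap is a classical device (Nemirovski and Yudin, 1983). Here it is applied to a strongly convex objective.

## 2 Preliminaries

Fix $n\ge2$, $0<\mu<L$ and $\rho\ge0$. Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 1 (Proximity operator and Moreau envelope).** The minimizer and minimum value of $z\mapsto f_i(z)+\frac1{2\gamma}\|z-x\|^2$ are denoted by $\operatorname{prox}_{\gamma f_i}(x)$ and $M_i^\gamma(x)$. We set $M^\gamma=\frac1n\sum_iM_i^\gamma$.

**Assumption 1 (Smoothness and weak convexity).** Each $f_i$ is differentiable, and for all $x,y$,
$$-\tfrac\rho2\|x-y\|^2\le D_{f_i}(x,y)\le\tfrac L2\|x-y\|^2.$$

**Assumption 2 (Interpolation).** Some point $x_\star$ minimizes every $f_i$. We normalize $f_i(x_\star)=0$.

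**Assumption 3 (Strong convexity).** $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$.

Some results need only the following consequence of Assumptions 2 and 3.

**Assumption 4 (PŁ inequality).** $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$.

We always take $\gamma>0$ with $\gamma\rho<1$. Each local problem is then strongly convex, and we assume that it is solved exactly.

Let $L_\gamma\in(0,\frac L{1+\gamma L}]$ satisfy $D_{M^\gamma}(x,y)\le\frac{L_\gamma}2\|x-y\|^2$ for all $x,y$. Such a constant exists by Lemma 1. Following Li, Acharya and Richtárik (2024), put

$$L_{\gamma,\tau}=\frac{n-\tau}{\tau(n-1)}\cdot\frac L{1+\gamma L}+\frac{n(\tau-1)}{\tau(n-1)}L_\gamma .$$

Their constant rule is $\alpha=1/(\gamma L_{\gamma,\tau})$. For $\tau=n$, their gradient diversity and Polyak rules are

$$\alpha_{k,G}=\frac{\frac1n\sum_i\|\nabla M_i^\gamma(x_k)\|^2}{\|\nabla M^\gamma(x_k)\|^2},\qquad \alpha_{k,S}=\frac{M^\gamma(x_k)}{\gamma\|\nabla M^\gamma(x_k)\|^2}.$$

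**Definition 2 (Threshold and margin).** Let

$$r=\sqrt{1+\rho/\mu},\qquad \gamma_\star=\frac1{L(r-1)},\qquad \zeta=1-\frac\gamma{\gamma_\star}=1-\gamma L(r-1).\tag{2}$$

For $\rho=0$, this means $\gamma_\star=\infty$ and $\zeta=1$.

## 3 Extrapolation below the threshold

FedExProx is minibatch stochastic gradient descent on $M^\gamma$ with step size $\alpha_k\gamma$. We therefore begin with the geometry of $M^\gamma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma<\gamma_\star$.*

*(i) Under Assumption 3, for all $x$,*

$$\langle\nabla M^\gamma(x),x-x_\star\rangle\ge\zeta\Big(M^\gamma(x)+\frac{\mu}{2(1+\gamma L)}\|x-x_\star\|^2\Big).\tag{3}$$

*(ii) Under Assumption 4, for all $x$,*

$$\|\nabla M^\gamma(x)\|^2\ge2\mu_\gamma M^\gamma(x),\qquad \mu_\gamma:=\frac L{1+\gamma L}\Big(1+\frac{\kappa-1}{\zeta^2}\Big)^{-1}\ge\frac{\zeta^2\mu}{1+\gamma L}.\tag{4}$$

The difficulty is that $\nabla M^\gamma(x)$ averages client gradients taken at $n$ different points, whereas Assumptions 3 and 4 concern gradients at a common point. The proof compares all proximal points with one auxiliary point, chosen so that the comparison is tight in the worst case (Lemma 4).

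**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\gamma<\gamma_\star$, and consider iteration (1).*

*(i) Under Assumption 3, for any $\tau$ and $\alpha_k=\zeta/(\gamma L_{\gamma,\tau})$,*

$$\mathbb E\|x_K-x_\star\|^2\le\Big(1-\frac{\zeta^2\mu}{L_{\gamma,\tau}(1+\gamma L)}\Big)^K\|x_0-x_\star\|^2 .$$

*(ii) Under Assumption 3, for $\tau=n$, $x_k\ne x_\star$ and $\alpha_k\in\{\zeta\alpha_{k,G},\ \zeta\alpha_{k,S}\}$,*

$$\|x_{k+1}-x_\star\|^2\le\Big(1-\frac{\zeta\alpha_k\gamma\mu}{1+\gamma L}\Big)\|x_k-x_\star\|^2 .$$

*Moreover, $\alpha_{k,G}\ge1$ and $\alpha_{k,S}\ge1/(2\gamma L_\gamma)$.*

*(iii) Under Assumption 4, for $\tau=n$ and $\alpha_k=1/(\gamma L_\gamma)$,*

$$f(x_K)\le(1+\gamma L)\big(1-\mu_\gamma/L_\gamma\big)^Kf(x_0).$$

**Remark 1.** For convex clients, part (i) uses the original constant rule and removes a factor $2$ from Corollary 1 of Li, Acharya and Richtárik (2024). In the same case, (4) removes the factor $4$ from the bound of Anyszka et al. (2024).

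**Remark 2.** The condition $\gamma<\gamma_\star$ is equivalent to
$$\rho<\mu\,\frac{1+2\gamma L}{(\gamma L)^2}.$$
At $\gamma=1/L$ it reads $\rho<3\mu$. We have $\gamma_\star L\approx2\mu/\rho$ for $\rho\ll\mu$, and $\gamma_\star L\approx\sqrt{\mu/\rho}$ for $\rho\gg\mu$.

**Remark 3.** By (4), a stationary point of $M^\gamma$ minimizes every $M_i^\gamma$. So the extra hypothesis in Appendix F.4 of Li, Acharya and Richtárik (2024) holds automatically in our setting when $\gamma<\gamma_\star$.

## 4 Extrapolation above the threshold

One instance, which does not depend on $\gamma$, shows that both $\gamma_\star$ and $\mu_\gamma$ are exact. Put

$$\delta=\frac\mu L,\qquad \bar s=1-\delta,\qquad q=\frac{\mu+\rho}{L+\rho}.$$

**Theorem 2.** *Suppose that $\rho>0$, $\gamma_\star\rho\le1$ and $nq$ is an integer. There are piecewise quadratic functions $f_1,\dots,f_n$ on $\mathbb R$ that satisfy Assumptions 1–3 with $x_\star=0$, such that for every $\gamma\in(0,1/\rho)$,*

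$$M^\gamma(x)=\frac{L}{2(1+\gamma L)}\Big((x-\bar s)^2+\delta(1-\delta)\Big)\qquad\text{for all }x\ge\bar s+\delta\zeta.\tag{5}$$

*(i) If $\gamma<\gamma_\star$, then $|\nabla M^\gamma(x)|^2=2\mu_\gamma M^\gamma(x)>0$ at $x=\bar s+\delta\zeta$.*

*(ii) If $\gamma=\gamma_\star$, then $\bar s\neq x_\star$ is a stationary point of $M^\gamma$.*

*(iii) If $\gamma>\gamma_\star$, then $\bar s$ is a strict local minimizer of $M^\gamma$. Iteration (1) with $\tau=n$ and any constant $\alpha\in(0,1/(\gamma L_\gamma)]$ converges to $\bar s$ from every $x_0\ge\bar s+\delta\zeta$.*

**Remark 4.** If $q$ is irrational, an arbitrarily small decrease of $\rho$ makes it rational and only shrinks the problem class. By continuity, a spurious local minimizer exists, for some $n$, whenever $\gamma_\star<\gamma<1/\rho$. Likewise, $\mu_\gamma$ is the best constant valid for all $n$ whenever $\gamma<\gamma_\star<1/\rho$. The condition $\gamma_\star<1/\rho$ means $0<\rho<L(\kappa-2)$, so it holds whenever $0<\rho\le L$ and $\kappa>3$.

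**Example 1.** Take $L=10$, $\rho=8$, $\mu=1$ and two clients, so that $\gamma_\star=1/20$. Let $f_1(x)=5\operatorname{dist}(x,[0,0.6])^2$. Let $f_2(x)$ equal $5x^2$ for $x\le0$, $x^2-f_1(x)$ on $[0,1]$, and $5(x-1.2)^2$ for $x\ge1$. Both losses are minimized at $0$, and their average is $1$-strongly convex. For $\gamma=1/10$, the proximal points of $0.9$ are $0.75$ and $1.05$, whose average is again $0.9$.

In one dimension, a server could escape by restarting or by taking a long step. In high dimension no such remedy exists.

**Definition 3 (Aggregate server).** Fix $\gamma_0<1/\rho$. In each round, an *aggregate server* chooses any $x\in\mathbb R^d$ and any $\gamma\in[\gamma_0,1/\rho)$, and receives

$$\frac1n\sum_i\operatorname{prox}_{\gamma f_i}(x),\qquad \frac1n\sum_i\|x-\operatorname{prox}_{\gamma f_i}(x)\|^2,\qquad M^\gamma(x).\tag{6}$$

Its queries and its output are arbitrary measurable functions of the earlier replies, a random seed, and $n,d,L,\rho,\mu$.

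This model contains all three rules of FedExProx with full participation. It also allows momentum, line searches, random restarts and unbounded queries.

**Theorem 3.** *Let $\rho>0$ and $\gamma_\star<\gamma_0<1/\rho$. There are $n$ and $\beta>0$, depending only on $L,\rho,\mu,\gamma_0$, with the following property. For all $d$ and $K$ and every aggregate server, some instance on $\mathbb R^d$ satisfies Assumptions 1–3 with $\frac12\le\|x_\star\|\le1$, and the output $\hat x$ after $K$ rounds obeys*

$$\mathbb P\Big(\|\hat x-x_\star\|\le\tfrac12\|x_\star\|\Big)\le(K+1)\,e^{-\beta d}.$$

**Remark 5.** Halving the error of the starting point $0$ with probability $\frac12$ therefore takes at least $\frac12e^{\beta d}-1$ rounds. On the same instances, any fixed $\gamma<\gamma_\star$ achieves this in a number of rounds independent of $d$.

**Remark 6.** The failure does not come from difficult local problems. For $\rho=L$ and large $\kappa$, it already occurs at $\gamma=2/(L\sqrt\kappa)$. There, each local problem has condition number $1+\mathcal O(\kappa^{-1/2})$.

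## 5 Conclusion

### 5.1 Limitations

We assume exact proximal steps and $\gamma\rho<1$. The threshold is a worst case over the number of clients, and it may be larger for a prescribed $n$. The rescaled rules in Corollary 1 require $\zeta$. Theorem 3 concerns the averages (6): a server that sees individual proximal points can solve our hard instances. The constant $\beta$ is not optimized.

### 5.2 Future work

The factor $\zeta^{-2}$ is necessary in the condition number of $M^\gamma$, but we have not shown that it is necessary in the round complexity. It would also be useful to find the corresponding threshold for local gradient steps.

## Appendix A. Notations

When $x$ and $\gamma$ are fixed, we write $M=M^\gamma(x)$ and

$$z_i=\operatorname{prox}_{\gamma f_i}(x),\quad g_i=\frac{x-z_i}\gamma,\quad g=\frac1n\sum_ig_i,\quad G=\frac1n\sum_i\|g_i\|^2,\quad \bar z=\frac1n\sum_iz_i=x-\gamma g.$$

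For a differentiable function $h$, let $T_h(y)=\langle\nabla h(y),y\rangle-h(y)$. We call $h$ *$H$-smooth* if $D_h(x,y)\le\frac H2\|x-y\|^2$ for all $x,y$. Matrix norms are operator norms.

## Appendix B. Basic facts

**Fact 1.** If $h\ge0$ is $H$-smooth, then $\|\nabla h\|^2\le2Hh$. This follows by evaluating $h$ at $x-\nabla h(x)/H$.

**Fact 2** (Nesterov, 2018, Theorem 2.1.5). If $h$ is convex and $H$-smooth, and $w=\nabla h(y)-\nabla h(z)$, then $D_h(y,z)\ge\|w\|^2/(2H)$ and $\langle w,y-z\rangle\ge\|w\|^2/H$.

**Fact 3.** For $\gamma,m>0$ and vectors $e,g$, the Cauchy–Schwarz inequality gives
$$\gamma\|g\|^2+m\|e-\gamma g\|^2\ge\frac{\|e\|^2}{\gamma+1/m}.$$

**Fact 4.** For a uniformly random set $S$ of $\tau$ clients, expanding the square gives
$$\mathbb E\Big\|\frac1\tau\sum_{i\in S}g_i\Big\|^2=\frac{n-\tau}{\tau(n-1)}G+\frac{n(\tau-1)}{\tau(n-1)}\|g\|^2.$$

**Fact 5** (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^d$, $\|u\|\le1$ and $0<t<1$, then $\mathbb P(\langle v,u\rangle\ge t)\le e^{-dt^2/2}$.

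## Appendix C. Properties of the Moreau envelope

These properties are known for convex clients (Li, Acharya and Richtárik, 2024, Appendix C). We need them without convexity.

**Lemma 1.** *Under Assumption 1, $z_i$ is the unique solution of $z+\gamma\nabla f_i(z)=x$. The envelope $M_i^\gamma$ is continuously differentiable and $\frac L{1+\gamma L}$-smooth, and $\nabla M_i^\gamma(x)=g_i=\nabla f_i(z_i)$.*

**Lemma 2.** *Under Assumptions 1 and 2, $M_i^\gamma\ge0=M_i^\gamma(x_\star)$, and at every $x$,*
$$G\le\frac{2L}{1+\gamma L}M,\qquad \|g\|^2\le2L_\gamma M,\qquad M\le f(x)\le(1+\gamma L)M.$$

## Appendix D. Technical lemmas

**Lemma 3.** *If $h$ is convex and $H$-smooth, then for all $y,z$ and $\lambda\in[0,1)$,*
$$T_h(y)\le T_h(z)+\frac{H}{2(1-\lambda^2)}\|y-\lambda z\|^2 .$$

**Lemma 4.** *Let Assumption 1 hold and let $b\ge1/\gamma$. Define*

$$\lambda=\sqrt{\frac{b-\rho}{b+L}},\qquad \theta=\frac{\lambda(b+L)}{b+L-\mu-\rho},\qquad m=\frac{\mu b-\rho L}{b+L-\mu-\rho}.$$

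*Fix $x$. Suppose that $c\in\mathbb R^d$ and $y=c+\theta(\bar z-c)$ satisfy*

$$f(y)\le\langle\nabla f(y),y-c\rangle-\tfrac\mu2\|y-c\|^2.\tag{7}$$

*Then*

$$\langle g,x-c\rangle\ge M-\frac{\gamma(\gamma b-1)}2G+\frac{\gamma^2b}2\|g\|^2+\frac m2\|x-c-\gamma g\|^2.\tag{8}$$

Since $b>\rho$ and $L>\mu$, the denominators are positive, $0<\lambda<1$ and $\theta>0$.

## Appendix E. Additional analysis: a shared stationary point

Li, Acharya and Richtárik (2024) state interpolation as $\nabla f_i(x_\star)=0$ for all $i$. For convex clients this is Assumption 2. For non-convex clients it is weaker, and the threshold decreases to $\mu/(\rho L)=\gamma_\star/(1+r)$.

**Theorem 4.** *Consider instances that satisfy Assumptions 1 and 3 and have $\nabla f_i(x_\star)=0$ for all $i$. Let $\tau=n$ and*
$$\nu=\frac{\mu-\gamma\rho L}{(1+\gamma L)(1-\gamma\rho)}.$$

*(i) If $\gamma\rho L<\mu$, then iteration (1) with $\alpha=1/(\gamma L_\gamma)$ satisfies*
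$$\|x_K-x_\star\|^2\le\frac{L_\gamma}\nu\Big(1-\frac\nu{L_\gamma}\Big)^K\|x_0-x_\star\|^2.$$

*(ii) If $\gamma\rho L>\mu$, then for some $n$ there is a quadratic instance on $\mathbb R$ on which (1) diverges for every constant $\alpha>0$ and every $x_0\ne x_\star$.*

## Appendix F. Missing proofs of theorems and corollaries

### F.1 Proof of Theorem 1

**Step 1: Choose $b$.** Put $P=1+\gamma L$ and $b=rP/\gamma-L$. Using $\mu+\rho=\mu r^2$ and $\zeta=P-r\gamma L$, we obtain

$$\gamma b-1=(r-1)P\ge0,\qquad \mu b-\rho L=\frac{\mu r\zeta}\gamma>0,\qquad \frac1m=\frac{P-r\gamma\mu}{\mu\zeta}.\tag{9}$$

In particular, $m>0$. By Lemma 2,
$$\frac{\gamma(\gamma b-1)}2G\le\gamma L(r-1)M=(1-\zeta)M.$$
Thus, for any $c$ that satisfies (7), Lemma 4 gives

$$\langle g,e\rangle\ge\zeta M+\frac{\gamma^2b}2\|g\|^2+\frac m2\|e-\gamma g\|^2,\qquad e:=x-c.\tag{10}$$

**Step 2: The strongly convex case.** Under Assumption 3, the point $c=x_\star$ satisfies (7) for every $y$. Since $r\ge1\ge\zeta$,

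$$\gamma+\frac1m=\frac{P-\gamma\mu(r-\zeta)}{\mu\zeta}\le\frac P{\mu\zeta}.$$

Using $\gamma^2b\ge\gamma$ and Fact 3 in (10) proves (3).

**Step 3: Find $c$ in the PŁ case.** By (9), $b+L>L(\mu+\rho)/\mu$. Therefore

$$\frac1\theta=\frac1\lambda\Big(1-\frac{\mu+\rho}{b+L}\Big)>1-\frac\mu L,$$

so $t:=(1/\theta-1)/\mu$ satisfies $t>-1/L$. Since $0\le f(y)\le\frac L2\|y-x_\star\|^2$, the function $tf(y)+\frac12\|y-\bar z\|^2$ is coercive. Let $y$ minimize it. Then $\bar z=y+t\nabla f(y)$.

Set $c=y-\nabla f(y)/\mu$. Then $\bar z-c=\nabla f(y)/(\theta\mu)$, so $y=c+\theta(\bar z-c)$. Condition (7) becomes $f(y)\le\|\nabla f(y)\|^2/(2\mu)$, which is Assumption 4. Hence (10) holds for this $c$.

**Step 4: Eliminate $c$.** Young's inequality gives
$$\langle g,e\rangle\le\gamma\|g\|^2+\frac1{2m}\|g\|^2+\frac m2\|e-\gamma g\|^2.$$
Together with (10), this yields $2\zeta M\le(2\gamma-\gamma^2b+1/m)\|g\|^2$. From (9) and $r\gamma=(P-\zeta)/L$,

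$$2\gamma-\gamma^2b=\frac{\zeta P-1}L,\qquad \frac1m=\frac1L+\frac{P(\kappa-1)}{L\zeta}.$$

Consequently $2M\le\frac PL\big(1+\frac{\kappa-1}{\zeta^2}\big)\|g\|^2$, which is the first inequality in (4). The lower bound on $\mu_\gamma$ follows from $\zeta\le1$. ∎

### F.2 Proof of Corollary 1

Take $x=x_k$, $e=x_k-x_\star$ and $\eta=\alpha_k\gamma$. By Lemma 1, $x_{k+1}=x_k-\eta g_S$, where $g_S=\frac1\tau\sum_{i\in S_k}g_i$ has mean $g$. Conditionally on $x_k$, inequality (3) gives

$$\mathbb E\|x_{k+1}-x_\star\|^2\le\Big(1-\frac{\eta\zeta\mu}{1+\gamma L}\Big)\|e\|^2+\eta\big(\eta\,\mathbb E\|g_S\|^2-2\zeta M\big).\tag{11}$$

(i) Fact 4 and Lemma 2 give $\mathbb E\|g_S\|^2\le2L_{\gamma,\tau}M$. For $\eta=\zeta/L_{\gamma,\tau}$, the last term in (11) is non-positive. Take expectations and iterate.

(ii) By (3), $g\ne0$, so both rules are defined. Jensen's inequality and Lemma 2 give $1\le\alpha_{k,G}\le2\alpha_{k,S}$ and $\alpha_{k,S}\ge1/(2\gamma L_\gamma)$. Both choices therefore satisfy $\eta\|g\|^2\le2\zeta M$, and the last term in (11) is again non-positive.

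(iii) Smoothness and (4) give
$$M^\gamma(x_{k+1})\le M-\frac{\|g\|^2}{2L_\gamma}\le\Big(1-\frac{\mu_\gamma}{L_\gamma}\Big)M.$$
Iterate and apply $M^\gamma\le f\le(1+\gamma L)M^\gamma$. ∎

### F.3 Proof of Theorem 2

**Step 1: Define the clients.** Put

$$s_A=\bar s-\frac{1-\delta}r,\qquad s_B=\bar s+\delta r.$$

Since $r>1$, we have $0<s_A<\bar s<1<s_B$. Also $\frac q{1-q}=\frac{\delta r^2}{1-\delta}$. The distribution with mass $q$ at $s_A$ and mass $1-q$ at $s_B$ therefore has mean $\bar s$ and variance $(\bar s-s_A)(s_B-\bar s)=\delta(1-\delta)$. Equivalently, for all $s$,

$$q(s-s_A)^2+(1-q)(s-s_B)^2=(s-\bar s)^2+\delta(1-\delta).\tag{12}$$

Give $nq$ clients the loss $\phi_A$ and the others the loss $\phi_B$, where

$$\phi_A(s)=\frac L2\operatorname{dist}(s,[0,s_A])^2,\qquad 
\phi_B(s)=\begin{cases}\frac L2s^2,& s\le0,\\[3pt] \frac1{1-q}\big(\frac\mu2s^2-q\phi_A(s)\big),&0\le s\le1,\\[3pt] \frac L2(s-s_B)^2,& s\ge1.\end{cases}$$

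**Step 2: Check the assumptions.** At $s=1$, the right side of (12) has value $\delta$ and derivative $2\delta$. Multiplying by $L/2$ shows that the last two pieces of $\phi_B$ agree there in value and derivative. The first two pieces agree in the same way at $0$. Hence both losses are $C^1$.

The second derivative of $\phi_A$ is $0$ or $L$. On the intervals $(-\infty,0)$, $(0,s_A)$, $(s_A,1)$ and $(1,\infty)$, that of $\phi_B$ is, respectively,

$$L,\qquad \frac\mu{1-q},\qquad \frac{\mu-qL}{1-q}=-\rho,\qquad L.$$

Since $1-q=\frac{1-\delta}{1-\delta+\delta r^2}$, the bound $\frac{\mu}{1-q}\le L$ is equivalent to $\delta(r+1)\le1$. This holds because $\delta(r+1)=\gamma_\star\rho$. Assumption 1 follows.

Both losses vanish at $0$. They are clearly non-negative, except possibly for $\phi_B$ on $[s_A,1]$. There it is concave with non-negative endpoint values. This proves Assumption 2. The average has second derivative $\mu$ on $(0,1)$ and $L$ outside $[0,1]$, which proves Assumption 3.

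**Step 3: Compute the envelope.** For $j\in\{A,B\}$, the proximal point of the quadratic $\frac L2(s-s_j)^2$ is
$$p_j(x)=\frac{x+\gamma Ls_j}{1+\gamma L}.$$
These functions are strictly increasing. Put $x^\circ=\bar s+\delta\zeta=1-\gamma\mu(r-1)$. Then $p_B(x^\circ)=1$. Moreover, $\gamma\mu(r-1)=\gamma\rho/(r+1)<1/r$, so $x^\circ>1-1/r>s_A$. Hence

$$x>x^\circ\quad\Longrightarrow\quad p_A(x)>s_A\ \text{ and }\ p_B(x)>1.\tag{13}$$

For $x\ge x^\circ$, each $\phi_j$ thus has the same value and derivative at $p_j(x)$ as its quadratic. By Lemma 1, $p_j(x)$ is the proximal point of $\phi_j$, and the envelope of $\phi_j$ equals $\frac L{2(1+\gamma L)}(x-s_j)^2$. Averaging and using (12) proves (5). It also gives $\nabla M^\gamma(x)=\frac L{1+\gamma L}(x-\bar s)$ on $[x^\circ,\infty)$.

**Step 4: Conclude.** If $\zeta>0$, then

$$\frac{|\nabla M^\gamma(x^\circ)|^2}{2M^\gamma(x^\circ)}=\frac L{1+\gamma L}\cdot\frac{\delta^2\zeta^2}{\delta^2\zeta^2+\delta(1-\delta)}=\mu_\gamma.$$

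If $\zeta=0$, then $x^\circ=\bar s$ is stationary. If $\zeta<0$, then $\bar s$ lies in the interior of $[x^\circ,\infty)$ and is a strict local minimizer. Formula (5) forces $L_\gamma=L/(1+\gamma L)$, so on this half-line
$$x_{k+1}-\bar s=(1-\alpha\gamma L_\gamma)(x_k-\bar s).$$
The factor lies in $[0,1)$. The iterates therefore stay in the half-line and converge to $\bar s$. ∎

### F.4 Proof of Theorem 3

We place the example of Theorem 2 along a hidden direction. A cutoff ensures that distant queries reveal nothing.

**Step 1: Reserve some curvature.** By continuity, we can choose rational numbers $\mu<\mu'<L'<L$ and $0<\rho'<\rho$ whose threshold $\gamma_\star'$ is still below $\gamma_0$. Then $\gamma_\star'\rho'<1$. Put
$$\epsilon=\min\{L-L',\ \rho-\rho',\ \mu'-\mu\}.$$

Apply the construction of F.3 to $(L',\rho',\mu')$, with $n$ a denominator of the corresponding $q$. In this proof, $\delta,r,\bar s,s_A,s_B$ refer to the primed parameters. Let $\phi_i$ be the loss of client $i$, and let $s_i\in\{s_A,s_B\}$ correspond to its type. Define

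$$t_i=s_i-\bar s,\qquad h_i(s)=\phi_i(s)-\frac{L'}2(s-s_i)^2.$$

The numbers $t_i$ have mean $0$ and mean square $\sigma^2=\delta(1-\delta)$. From $\delta(r+1)<1$ we get $|t_i|\le1$ and $\frac12\le\bar s\le1$.

The function $h_i$ vanishes on $[s_A,\infty)$ for type $A$ and on $[1,\infty)$ for type $B$. It is affine on $(-\infty,0]$. Thus $h_i(1)=0$, and $|h_i'|\le H$ for some constant $H$.

**Step 2: Define the instances.** Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $\chi(x)=\chi_0(\|x\|^2)$. Then $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded by a constant $C_0$ independent of $d$. Set $R=\max\{1,5C_0H/\epsilon\}$. For a unit vector $v$, define

$$Q_i(x)=\frac{L'}2\|x-t_iv\|^2,\qquad f_i(x)=Q_i(x)+\chi(x/R)\,h_i\big(\bar s+\langle v,x\rangle\big).$$

Write $s=\bar s+\langle v,x\rangle$. Each $f_i$ is $C^1$, and outside finitely many hyperplanes,

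$$\nabla^2f_i(x)=L'I+\chi(x/R)\,h_i''(s)\,vv^\top+E_i(x),$$

where $E_i$ collects the terms that contain derivatives of $\chi$. These terms vanish for $\|x\|>2R$. For $\|x\|\le2R$ we have $|h_i(s)|\le H|s-1|\le3HR$, so

$$\|E_i(x)\|\le\frac{2C_0H}R+\frac{3C_0HR}{R^2}\le\epsilon.$$

The matrix $\nabla^2f_i-E_i$ has eigenvalue $L'$ on $v^\perp$. Its eigenvalue along $v$ is a convex combination of $L'$ and $\phi_i''(s)$, with weights independent of $i$. Its spectrum therefore lies in $[-\rho',L']$, and that of its average over $i$ lies in $[\mu',L']$.

By the choice of $\epsilon$, we have $-\rho I\preceq\nabla^2f_i\preceq LI$ and $\nabla^2f\succeq\mu I$ off the hyperplanes. Integrating along segments gives Assumptions 1 and 3. Segments contained in one of the hyperplanes are covered by continuity.

The value $f_i(x)$ is a convex combination of the non-negative numbers $Q_i(x)$ and $\phi_i(s)+\frac{L'}2\|x-\langle v,x\rangle v\|^2$, with weight $\chi(x/R)$ on the second. At $x_\star=-\bar sv$, this weight is $1$ and the second number is $0$. So Assumption 2 holds, and $\|x_\star\|=\bar s\in[\frac12,1]$.

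**Step 3: Replies outside a cap do not depend on $v$.** Put

$$\omega=\delta\Big(\frac{\gamma_0}{\gamma_\star'}-1\Big),\qquad R_1=(2R+1)\Big(1+\frac L\rho\Big),\qquad \mathcal C_v=\{x:\|x\|\le R_1,\ \langle v,x\rangle\le-\omega\}.$$

Here $0<\omega<\gamma_0\rho'/(r+1)<1$. Let $x\notin\mathcal C_v$ and $\gamma\in[\gamma_0,1/\rho)$. The proximal point of $Q_i$ is
$$p_i=\frac{x+\gamma L't_iv}{1+\gamma L'}.$$
We claim that $f_i=Q_i$ near $p_i$. There are two cases.

- If $\|x\|>R_1$, then $\|p_i\|\ge\|x\|/(1+L/\rho)-1>2R$. The cutoff vanishes near $p_i$.
- If $\langle v,x\rangle>-\omega$, then $s>\bar s+\delta(1-\gamma/\gamma_\star')$. Moreover, $\bar s+\langle v,p_i\rangle=(s+\gamma L's_i)/(1+\gamma L')$. By (13), $h_i$ vanishes near this number.

Lemma 1 now gives $\operatorname{prox}_{\gamma f_i}(x)=p_i$. The three replies (6) are therefore

$$\frac x{1+\gamma L'},\qquad \Big(\frac{\gamma L'}{1+\gamma L'}\Big)^2\big(\|x\|^2+\sigma^2\big),\qquad \frac{L'}{2(1+\gamma L')}\big(\|x\|^2+\sigma^2\big).\tag{14}$$

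None of them depends on $v$.

**Step 4: Choose $v$ at random.** Fix the server's seed and run it for $K$ rounds with the replies (14). This produces queries $u_1,\dots,u_K$ and an output $u$, none of which depends on $v$. If no $u_j$ lies in $\mathcal C_v$, then by induction the true run on the instance $v$ is identical.

Let $v$ be uniform on the sphere. By Fact 5,
$$\mathbb P(u_j\in\mathcal C_v)\le e^{-d\omega^2/(2R_1^2)}.$$
If $\|u-x_\star\|\le\frac12\|x_\star\|$, then $u\ne0$ and the angle between $u$ and $-v$ is at most $\pi/6$. By Fact 5, this has probability at most $e^{-3d/8}$.

Set $\beta=\min\{\omega^2/(2R_1^2),\ 3/8\}$. By a union bound, the true run succeeds with probability at most $(K+1)e^{-\beta d}$. Averaging over the seed and exchanging the two expectations gives a fixed $v$ for which the same bound holds. ∎

### F.5 Proof of Theorem 4

(i) Normalize $f_i(x_\star)=0$. By Lemma 1, $M^\gamma(x_\star)=0$ and $\nabla M^\gamma(x_\star)=0$. Apply Lemma 4 with $b=1/\gamma$ and $c=x_\star$, which satisfies (7) by Assumption 3. The term containing $G$ disappears, $m>0$, and $\gamma+1/m=1/\nu$. With $e=x-x_\star$, Fact 3 gives

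$$\langle g,e\rangle\ge M+\frac\nu2\|e\|^2.\tag{15}$$

Applying (15) at $x_\star+te$ shows that $M^\gamma(x_\star+te)/t$ has derivative at least $\frac\nu2\|e\|^2$ for $t>0$. This quotient tends to $0$ as $t\downarrow0$. Hence $M\ge\frac\nu2\|e\|^2$.

Young's inequality in (15) gives $\|g\|^2\ge2\nu M$. As in F.2(iii), it follows that $M^\gamma(x_K)\le(1-\nu/L_\gamma)^KM^\gamma(x_0)$. Combining these bounds with $M^\gamma(x_0)\le\frac{L_\gamma}2\|x_0-x_\star\|^2$ proves the claim.

(ii) Decrease $\rho$ slightly, if necessary, so that $q$ is rational and $\gamma\rho L>\mu$ still holds. Give a fraction $q$ of the clients the loss $\frac L2x^2$ and the others the loss $-\frac\rho2x^2$. Then $f(x)=\frac\mu2x^2$, while

$$M^\gamma(x)=\frac12\Big(\frac{qL}{1+\gamma L}-\frac{(1-q)\rho}{1-\gamma\rho}\Big)x^2=\frac\nu2x^2$$

with $\nu<0$. Each round multiplies $x_k$ by $1+\alpha\gamma|\nu|>1$. ∎

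## Appendix G. Missing proofs of lemmas

### G.1 Proof of Lemma 1

The local objective is $(1/\gamma-\rho)$-strongly convex, so its minimizer is its unique stationary point. For a $\rho$-weakly convex function and $\gamma\rho<1$, the envelope is continuously differentiable with gradient $(x-z_i)/\gamma$ (Böhm and Wright, 2021, Lemma 3.1).

For smoothness, put $P=1+\gamma L$ and use $z_i+u/P$ as a trial point in the definition of $M_i^\gamma(x+u)$:

$$\begin{aligned}M_i^\gamma(x+u)&\le f_i(z_i)+\frac{\langle g_i,u\rangle}P+\frac{L\|u\|^2}{2P^2}+\frac1{2\gamma}\Big\|\gamma g_i+\frac{\gamma L}Pu\Big\|^2\\&=M_i^\gamma(x)+\langle g_i,u\rangle+\frac L{2P}\|u\|^2.\end{aligned}$$

This proves the lemma. ∎

### G.2 Proof of Lemma 2

Since $f_i\ge0$, the definition gives $0\le M_i^\gamma\le f_i$. The two gradient bounds follow from Lemma 1 and Fact 1. By smoothness of $f_i$,

$$f_i(x)\le f_i(z_i)+\Big(\gamma+\frac{\gamma^2L}2\Big)\|g_i\|^2=(1+\gamma L)M_i^\gamma(x)-\gamma\Big(Lf_i(z_i)-\frac12\|g_i\|^2\Big).$$

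The last bracket is non-negative by Fact 1. Averaging over $i$ completes the proof. ∎

### G.3 Proof of Lemma 3

Let $w=\nabla h(y)-\nabla h(z)$. Expanding the definitions gives
$$T_h(y)-T_h(z)=\langle w,y\rangle-D_h(y,z).$$
Substitute $(1-\lambda)y=(y-\lambda z)-\lambda(y-z)$ and apply both parts of Fact 2:

$$T_h(y)-T_h(z)\le\frac1{1-\lambda}\Big(\langle w,y-\lambda z\rangle-\frac{1+\lambda}{2H}\|w\|^2\Big).$$

The maximum of the right side over $w$ is $\frac H{2(1-\lambda^2)}\|y-\lambda z\|^2$. ∎

### G.4 Proof of Lemma 4

Translate coordinates so that $c=0$. Put
$$V=\frac1n\sum_i\|z_i-\bar z\|^2=\gamma^2\big(G-\|g\|^2\big).$$

The function $h_i=f_i+\frac\rho2\|\cdot\|^2$ is convex and $(L+\rho)$-smooth, and $T_{h_i}=T_{f_i}+\frac\rho2\|\cdot\|^2$. Also $(L+\rho)/(1-\lambda^2)=b+L$. Apply Lemma 3 to $h_i$ at the points $y$ and $z_i$, and average over $i$:

$$2T_f(y)+\rho\|y\|^2\le\frac2n\sum_iT_{f_i}(z_i)+\rho\big(\|\bar z\|^2+V\big)+(b+L)\big(\|y-\lambda\bar z\|^2+\lambda^2V\big).$$

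Condition (7) says that $2T_f(y)\ge\mu\|y\|^2$. Since $y=\theta\bar z$ and $\rho+(b+L)\lambda^2=b$, we obtain

$$\frac2n\sum_iT_{f_i}(z_i)+bV\ge\Big[(\mu+\rho)\theta^2-(b+L)(\theta-\lambda)^2-\rho\Big]\|\bar z\|^2.\tag{16}$$

By the definitions of $\theta$ and $\lambda$, the bracket equals
$$\frac{(\mu+\rho)(b-\rho)}{b+L-\mu-\rho}-\rho=m.$$

Finally, $z_i=x-\gamma g_i$ and $M_i^\gamma(x)=f_i(z_i)+\frac\gamma2\|g_i\|^2$. Therefore

$$\frac1n\sum_iT_{f_i}(z_i)=\langle g,x\rangle-M-\frac\gamma2G.$$

Substituting this identity and the formula for $V$ into (16) gives (8). ∎
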